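\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\Dg}{\mathbb{D}}
\newcommand{\T}{\intercal}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\off}{off}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Overcomplete Binary Independent Component Analysis:\\
An Asymptotically Sharp Identifiability Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many non-stationary sources can be identified from binary data. Hyttinen, Barin-Pacela and Hyv\"arinen introduced a binary ICA model with at most as many sources as observed variables. They proved that it is not identifiable with two variables, and found numerically that it is in higher dimensions. We prove that generic identifiability extends to quadratically many sources. With $n$ binary variables and $k\ge n$ sources, some number of segments determines the mixing matrix, up to column order and scale, if and only if $k<\binom n2$. We also locate the threshold for the number $m$ of segments. Identification fails if $m(\binom n2-k)<k(n-1)$, and succeeds if $m(\binom n2-k)\ge(1+o(1))k(n-1)$, uniformly in $k$ as $n\to\infty$. Explicit bounds are given as well: three segments of $100$ binary variables identify the mixing of $144$ sources, but not of $146$.
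\end{abstract}

\section{Introduction}

In independent component analysis (ICA) of continuous data, changes in the source variances suffice to identify the mixing matrix \citep{pham}. Second-order methods of this kind work even in the \emph{overcomplete} case, where sources outnumber observed variables \citep{sobium,domanov}. They rely on the fact that all covariance matrices are linear combinations of the same rank-one matrices.

\citet{hbh} carried non-stationary ICA over to binary observations. They showed that binarization preserves the latent correlations but erases the scale of every variable, separately in every segment. The linear structure is therefore lost. Their Theorem~1 shows that the mixing matrix is not identifiable from two variables. For larger models they gave numerical evidence and a heuristic parameter count, always with at most as many sources as variables.

Our aim is to find out how far identifiability extends in this model. We ask for the largest number of sources that $n$ binary variables can support, and for the number of segments that this requires.

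We show that the largest number of sources is exactly $\binom n2-1$ for every $n\ge4$. We further show that, over the whole range from $n$ to $\binom n2-1$ sources, a parameter count gives the asymptotically exact number of segments. The uniqueness is global: it excludes every competing model with no more sources, however distant or degenerate.

\section{A MODEL FOR OVERCOMPLETE BINARY ICA}

\subsection{Formal model definition}

We use the model of \citet{hbh}, but drop their requirement that the mixing matrix have linearly independent columns. There are $n\ge2$ observed variables, $k$ sources and $m$ segments; the last two are their $n_z$ and $n_u$. In segment $u$, the sources are $z^u\sim\mathcal N(\mu_z^u,\Sigma_z^u)$, where $\Sigma_z^u$ is diagonal and positive definite. The mixing matrix $A\in\R^{n\times k}$ is common to all segments. With independent standard Gaussian noise $\eta$, we observe
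\[
x_i^u=\mathbf 1\{\mathbf q_i^u<0\},\qquad \mathbf q^u=\eta-\sqrt{\pi/8}\,Az^u .
\]
Writing $D_u=\frac\pi8\Sigma_z^u$, the covariance matrix of $\mathbf q^u$ is
\[
\Sigma_u=I+AD_uA^\T .
\]
Let $C_u$ be the corresponding correlation matrix.

We need two facts from \citet[Section~4]{hbh}. Both concern thresholded Gaussian vectors and hold for any $k$. First, the distribution of $x^u$ determines $C_u$, whose entries are the tetrachoric correlations of \citet{pearson}. Second, this distribution depends only on $C_u$ and the standardized means of $\mathbf q^u$. If the mixing matrix has rank $n$, the source means can produce any standardized means. Thus, for $k\ge n$, identifiability is a question about $C_1,\dots,C_m$.

\subsection{Notions of identifiability}

A model is \emph{generic} if the entries of $A$ and the diagonal entries of $D_1,\dots,D_m$ are algebraically independent over $\Q$. This has probability one if they are drawn from a joint density. The means are arbitrary.

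Given a generic model, consider all real $n\times k$ matrices that yield the same binary distributions for some source means and variances. Zero columns are allowed, so models with fewer sources are included. Count these matrices up to order and nonzero scaling of the columns. We call $(n,k,m)$
\begin{itemize}
\item \emph{identifiable} if, for every generic model, there is exactly one;
\item \emph{finitely identifiable} if, for every generic model, there are finitely many;
\item \emph{non-identifiable} if, for every generic model, there is a continuum.
\end{itemize}
Adding segments clearly preserves identifiability.

\section{ON IDENTIFIABILITY}

Throughout, $N=\binom n2$ is the number of correlations in one segment.

\subsection{The Counting Indeterminacy}

Each segment supplies $N$ correlations and brings $k$ unknown variances. Up to column scale, the mixing matrix has $k(n-1)$ unknowns. Comparing these numbers gives an obstruction, proven in Appendix~\ref{app:count}.

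\begin{theorem}\label{thm:count}
Let $k\ge n$. If $m(N-k)<k(n-1)$, then $(n,k,m)$ is non-identifiable.
\end{theorem}

Equivalently, identifiability requires
\[
k\le K(n,m):=\frac{mN}{m+n-1}.
\]
For $k=n$, the difference $m(N-k)-k(n-1)$ exceeds the entry in Table~1 of \citet{hbh} by $n$, because we do not count the column scales as unknowns. The remaining theorems show how nearly this count is sufficient.

\subsection{The Largest Number of Sources}

Our first main result, proven in Appendix~\ref{app:sources}, is exact in every dimension.

\begin{theorem}\label{thm:sources}
Let $k\ge n$. Then $(n,k,m)$ is identifiable for some $m$ if and only if $k<\binom n2$. In that case it is identifiable for every $m\ge k(n-1)+1$.
\end{theorem}

The failure at $n=k=2$ found by \citet{hbh} is thus the smallest instance of the failure at $k\ge\binom n2$. Four binary variables already support five sources. For $k=N-1$, Theorem~\ref{thm:count} shows that the stated number of segments is optimal to within one.

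The proof recovers the linear structure that binarization hides. If two mixing matrices explain the same family of correlation matrices, their covariance matrices differ by a diagonal rescaling. We show that this rescaling is a rational function of the variances, and then that it has no zeros or poles. It is therefore constant.

\subsection{The Number of Segments}

Far fewer segments suffice when $k$ is not close to $N$. The following bounds are proven in Appendix~\ref{app:bounds} and illustrated in Table~\ref{tab}.

\begin{theorem}\label{thm:bounds}
Let $k\ge n$ and $m\ge3$.
\begin{enumerate}
\item[(a)] If $k\le m(n-m-1)/2$, or if $k\le K(n,m)-2n$, then $(n,k,m)$ is identifiable.
\item[(b)] If $n\ge m^3$, then $(n,k,m)$ is finitely identifiable if and only if $k\le m(n-m)/2$.
\end{enumerate}
\end{theorem}

\begin{table}[t]
\centering
\begin{tabular}{lrrrrrr}
\toprule
Number of segments $m$ & 3 & 5 & 10 & 40 & 1000 & $\ge 5\cdot10^5$\\
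\midrule
Identifiable for $k$ from $100$ up to & 144 & 235 & 445 & 1224 & 4304 & 4949\\
Non-identifiable for $k$ above & 145 & 237 & 454 & 1424 & 4504 & 4949\\
\bottomrule
\end{tabular}
\caption{The bounds of Theorems~\ref{thm:count}--\ref{thm:bounds} for $n=100$ binary variables.\label{tab}}
\end{table}

\subsection{The Threshold}

Our second main result, proven in Appendix~\ref{app:threshold}, matches Theorem~\ref{thm:count} up to a factor tending to one.

\begin{theorem}\label{thm:threshold}
For every $\varepsilon>0$ there is $n_0$ such that, for all $n\ge n_0$, $k\ge n$ and $m\ge1$, the triple $(n,k,m)$ is identifiable whenever
\[
m\left(\binom n2-k\right)\ge(1+\varepsilon)\,k(n-1).
\]
\end{theorem}

Consequently the least sufficient number of segments is
\[
\left\lceil(1+o(1))\,\frac{k(n-1)}{\binom n2-k}\right\rceil,
\qquad\text{uniformly over } n\le k<\binom n2 .
\]
Over this range it grows from three to about $n^3/2$.

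\section{RELATED WORK}

The closest work is \citet{hbh}, from which we take the model, the reduction to correlations and the idea of a parameter count. We know of no published identifiability theorem for its overcomplete version. \citet{cui} treat binary ICA as the number of observed variables tends to infinity, and identify the mixing asymptotically up to an orthogonal transformation.

For continuous data, \citet{sobium} and \citet{domanov} give uniqueness conditions for overcomplete mixtures from several covariance matrices. \citet{wang} show that overcomplete ICA with one Gaussian source is generically identifiable for $k\le\binom n2$. As in \citet{kileel}, the key question there is which rank-one matrices lie in a linear space. We meet the same question at the end of Lemma~\ref{lem:rigid}, after showing that the correlations determine that space.

Our rank computations borrow from the theory of secant varieties. Lemma~\ref{lem:few} adapts the splitting and codimension-two specializations of \citet{abo}, who build on \citet{bo}, and uses a commutator in the manner of \citet{strassen}. Lemma~\ref{lem:many} refines the stationarity argument of \citet{bc}, who credit \citet{adlandsvik} and \citet{nenashev}. Their general bound would lose $m+n-1$ sources here, and we need a loss that does not grow with $m$.

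For secant varieties, \citet{mm} deduce uniqueness from rank computations. Their theorem does not apply to correlation matrices, which are not additive over the sources. Lemmas~\ref{lem:segment} and~\ref{lem:variable} take its place. Both follow the known principle that an extra generic measurement can turn finiteness into uniqueness \citep[see, e.g.,][]{breiding}.

\section{CONCLUSION}

Non-stationary binary data identify the mixing of up to $\binom n2-1$ sources and no more, and the parameter count gives the required number of segments asymptotically. We have not determined the exact threshold for every finite triple, as the gaps in Table~\ref{tab} show. The results also concern generic models and exact distributions. Sample complexity and efficient estimation in the overcomplete case remain open.

\appendix

\section{Proof of the Counting Indeterminacy (Theorem 1)}\label{app:count}

\paragraph{Notation for all appendices.}
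Put $c=N-k$. Let $\Sy$ be the space of complex symmetric $n\times n$ matrices, of dimension $N+n$, and let $\Dg$ be the subspace of diagonal matrices. We write $\off(M)$ for the off-diagonal part of $M$. For vectors we write $av=(av^\T+va^\T)/2$, so that $a^2=aa^\T$. For subspaces, $UV$ is the span of such products. The columns of $A$ are $a_1,\dots,a_k$. We set $d_{ul}=(D_u)_{ll}$ and $d_l=(d_{1l},\dots,d_{ml})$.

``General'' means outside a proper algebraic subset. When that subset is defined over $\Q$, generic parameters avoid it. We often use the following observation for squares $a^2$ and for rank-one tensors.
\begin{itemize}
\item[(S)] If an irreducible family of vectors spans a vector space, then adding a general member to a proper subspace raises its dimension by one.
\end{itemize}

We normalize every mixing matrix so that the first nonzero entry of each nonzero column is $1$, and rescale the variances accordingly. A generic model then has first row $(1,\dots,1)$ and $p=k(n-1)+mk$ algebraically independent parameters $\theta=(A,D_1,\dots,D_m)$. A \emph{competitor} is any normalized model $\theta'=(B,D'_1,\dots,D'_m)$ with the same correlation matrices. To prove identifiability it suffices to show that $B$ is always a column permutation of $A$.

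Let $f(n,k,m)$ be the nullity of the Jacobian of $\theta\mapsto(C_1,\dots,C_m)$ at a generic $\theta$. Up to positive row factors, the entries of this Jacobian lie in $\Q[\theta]$. So it and its submatrices attain their maximal rank at every generic $\theta$. In particular, near $\theta$ the competitors form a manifold of dimension $f(n,k,m)$.

\begin{lemma}\label{lem:basic}
Let $\theta$ be generic.
\begin{enumerate}
\item[(i)] The derivative of $C_u$ with respect to $D_u$ has rank $\min(k,N)$.
\item[(ii)] If $f(n,k,m)=0$, every competitor is generic and has coordinates algebraic over $\Q(\theta)$, and there are finitely many competitors.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) At $D_u=0$ the columns of this derivative are the $\off(a_l^2)$. Apply (S).

(ii) By the Jacobian criterion, the field $\Q(C_1,\dots,C_m)$ has transcendence degree $p$. Its elements are algebraic over $\Q(\theta')$. The latter field has transcendence degree at most $p$, with equality only if the first row of $B$ is $(1,\dots,1)$ and the other parameters are algebraically independent. So $\theta'$ is generic and algebraic over $\Q(C_1,\dots,C_m)$, hence over $\Q(\theta)$. The competitors therefore form a countable semialgebraic set, which is finite.
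\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
The hypothesis says $mN<p$, so $f(n,k,m)>0$. If $k\le N$, Lemma~\ref{lem:basic}(i) shows that $\theta'\mapsto B$ is an immersion on the competitors near $\theta$. If $k>N$, the same lemma and the implicit function theorem show that every normalized $B$ near $A$ belongs to a competitor. In both cases we obtain a continuum of normalized matrices near $A$, and each equivalence class contains only finitely many of them. They have rank $n$, so the source means can be chosen to match the binary distributions.
\end{proof}

\section{Proof of the Largest Number of Sources (Theorem 2)}\label{app:sources}

In this appendix $n\le k<N$, so $n\ge4$ and $c\ge1$. For a matrix $B$ with columns $b_l$, let
\[
L_B=\spn(I,b_1^2,\dots,b_k^2)\subset\Sy,\qquad W_B=\off(L_B).
\]
A \emph{coordinate subspace} of $\Sy$ is one defined by the vanishing of some entries. Call $B$ \emph{nondegenerate} if
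\begin{equation}\label{eq:nondeg}
\dim(F+L_B)=\min\{\dim(F+\C I)+k,\ N+n\}
\end{equation}
for every coordinate subspace $F$. This is an open condition, and generic matrices satisfy it by (S). It implies $\dim L_B=k+1$, $\dim W_B=k$ and $L_B\cap\Dg=\C I$. For coordinate subspaces $F$ it also gives
\begin{align}
\dim(L_B\cap F)&=\max(0,\ \dim F-c-n+1) &&\text{if } I\notin F,\label{eq:LF}\\
\dim(W_B\cap F)&=\max(0,\ \dim F-c) &&\text{if } F\subset\off(\Sy).\label{eq:WF}
\end{align}
For the second formula, apply \eqref{eq:nondeg} to $F+\Dg$.

\begin{lemma}\label{lem:scale}
Let $B$ be nondegenerate. For general $\Sigma\in L_B$, every invertible $Q\in\Dg$ with $Q\Sigma Q\in L_B$ is a multiple of $I$.
\end{lemma}

\begin{proof}
Let $E\ne\pm I$ be a diagonal sign matrix. The map $M\mapsto EME$ splits $\off(\Sy)$ into eigenspaces $F_+$ and $F_-$. Both are nonzero coordinate subspaces, and their dimensions add up to $k+c$. By \eqref{eq:WF},
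\[
\dim(W_B\cap F_+)+\dim(W_B\cap F_-)<k,
\]
so $W_B$ is not invariant under this map. We can thus fix $M\in L_B$ with $E\off(M)E\notin W_B$ for all such $E$.

The set of $\Sigma$ that violate the conclusion is constructible. If it is Zariski dense, it is also dense in the Euclidean topology. It then contains matrices $\Sigma_\nu=I+M_\nu/\nu$ with $M_\nu\to M$. Let $Q_\nu$ be corresponding non-scalar matrices, scaled to unit norm. Along a subsequence, $Q_\nu\to Q\ne0$.

In the limit, $Q^2\in L_B\cap\Dg=\C I$, so $Q$ is a multiple of a sign matrix. Also $Q_\nu\off(M_\nu)Q_\nu\in W_B$, whence $Q\off(M)Q\in W_B$. By the choice of $M$, the matrix $Q$ is scalar.

Now rescale so that $Q_\nu=I+\Lambda_\nu$, where $(\Lambda_\nu)_{11}=0$ and $0\ne\Lambda_\nu\to0$. Divide $Q_\nu\Sigma_\nu Q_\nu-\Sigma_\nu\in L_B$ by $\|\Lambda_\nu\|$ and pass to a convergent subsequence. The limit is a nonzero diagonal matrix in $L_B$ whose first entry is zero. This contradicts $L_B\cap\Dg=\C I$.
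\end{proof}

\begin{lemma}\label{lem:rigid}
Let $A$ be generic and $B$ nondegenerate, both real and normalized. Let $D$ and $D'$ be positive diagonal matrices, with the diagonal entries of $D$ algebraically independent over $\K=\Q(A,B)$. If $\Sigma=I+ADA^\T$ and $\Sigma'=I+BD'B^\T$ have the same correlation matrix, then $B$ is a column permutation of $A$.
\end{lemma}

\begin{proof}
\emph{Step 1: the rescaling is rational.}
By Lemma~\ref{lem:basic}(i), the common correlation matrix has transcendence degree $k$ over $\K$. Hence the diagonal entries of $D'$ are also algebraically independent over $\K$. The exceptional set in Lemma~\ref{lem:scale} is a cone defined over $\K$, so it contains no nonzero multiple of $\Sigma'$.

Since the correlations agree, there is a positive diagonal $Q^*$ with $Q^*_{11}=1$ such that $Q^*\Sigma Q^*$ is a multiple of $\Sigma'$. By Lemma~\ref{lem:scale}, $Q^*$ is the only invertible complex diagonal matrix with first entry $1$ that carries $\Sigma$ into $L_B$. It is therefore fixed by all automorphisms of $\C$ over $\K(D)$, and its entries lie in $\K(D)$.

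Regard these entries as rational functions of the variances, homogenize them, and clear denominators. We obtain nonzero polynomials $q_1,\dots,q_n$ on $L_A$, with no common factor, such that $Q=\diag(q_1,\dots,q_n)$ satisfies
\begin{equation}\label{eq:identity}
Q(X)\,X\,Q(X)\in L_B\qquad\text{for all }X\in L_A .
\end{equation}
The identity holds everywhere because it holds at algebraically independent variances. The ratio $q_i/q_1$ takes the value $Q^*_{ii}$ at $\Sigma$.

\emph{Step 2: the rescaling is constant.}
Suppose that an irreducible polynomial $\pi$ divides some $q_i$. Let $Z\subset L_A$ be its zero set, let $S=\{i:\pi\nmid q_i\}$ and put $s=|S|$. Then $1\le s\le n-1$.

First let $s\ge2$, and put $t=\binom{s+1}2$, so that $3\le t\le N$. Let $F$ be the $t$-dimensional space of matrices supported on $S\times S$. For general $X\in Z$, \eqref{eq:identity} says that the principal submatrix $X_S$ is an invertible diagonal rescaling of an element of $L_B\cap F$.

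If $L_B\cap F=0$, the set of these rescalings is a point. Otherwise, by \eqref{eq:LF} and because scalar rescalings preserve $L_B\cap F$, its dimension is at most
\[
(t-c-n+1)+(s-1)\le t-c-1 .
\]
Since $c\ge1$ and $t\le N=k+c$, in both cases the dimension is at most $\min(t,k+1)-2$. On the other hand, \eqref{eq:nondeg} applied to $\{X:X_S=0\}$ shows that $X\mapsto X_S$ has rank $\min(t,k+1)$ on $L_A$. The image of the hypersurface $Z$ thus has dimension at least $\min(t,k+1)-1$, a contradiction.

Now let $S=\{i\}$. By \eqref{eq:LF}, no nonzero element of $L_B$ is supported on row and column $i$. On $Z$, the matrix in \eqref{eq:identity} vanishes except possibly for the entry $q_i^2X_{ii}$. Hence $X_{ii}$ vanishes on $Z$, and we may take $\pi=X_{ii}$. Then $Q(X)XQ(X)/\pi$ is a polynomial map into $L_B$. On $Z$ it is supported on row and column $i$, and its $(i,i)$ entry is $q_i^2$, which is nonzero at a general point of $Z$. This is again a contradiction.

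So $Q$ is constant. Taking $X=I$ in \eqref{eq:identity} gives $Q^2\in\C I$. The ratios $q_i/q_1$ are positive, so $Q$ is scalar. Thus $L_A\subset L_B$, and equality follows from the dimensions.

\emph{Step 3: the columns.}
We use the trisecant lemma \citep[Proposition~2.6]{cc}: if an irreducible complex projective variety spans its ambient space and has codimension at least $k$, then the span of $k$ general points on it meets it only in those points.

The map $a\mapsto a^2 \bmod I$ from $\mathbb P^{n-1}$ to $\mathbb P(\Sy/\C I)$ is well defined and injective, because $I$ has rank greater than two. Its image spans and has codimension $N-1\ge k$. So the only rank-one matrices in $L_A$ are the multiples of the $a_l^2$. The $b_l^2$ are $k$ linearly independent matrices of this kind, which proves the lemma.
\end{proof}

\begin{lemma}[Adding segments]\label{lem:segment}
For every $m\ge0$, the triple $(n,k,m+f(n,k,m)+1)$ is identifiable.
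\end{lemma}

\begin{proof}
Write $f(m)=f(n,k,m)$, take a generic model with $m+1$ segments, and let $\K_m=\Q(A,D_1,\dots,D_m)$.

Suppose $f(m)=0$. By Lemma~\ref{lem:basic}(ii) for the first $m$ segments, the matrix $B$ of any competitor is generic and algebraic over $\K_m$. The diagonal entries of $D_{m+1}$ are then algebraically independent over $\Q(A,B)$. Lemma~\ref{lem:rigid} shows that $(n,k,m+1)$ is identifiable.

It remains to show that $f(m)>0$ implies $f(m+1)<f(m)$. Let $\mathcal F_m$ and $\mathcal F_{m+1}$ be the local manifolds of competitors for $m$ and $m+1$ segments. By Lemma~\ref{lem:basic}(i), the forgetful maps $\mathcal F_{m+1}\to\mathcal F_m\to\R^{n\times k}$ are immersions. So $f(m+1)\le f(m)$.

If equality holds, every point of $\mathcal F_m$ close enough to the true model extends to segment $m+1$. The competitors for $m$ segments form a semialgebraic set defined over $\K_m$. By the Tarski--Seidenberg transfer principle, its points with coordinates algebraic over $\K_m$ are dense in it. As $f(m)>0$, we can choose such a point that extends, with $B\ne A$ so close to $A$ that $B$ is nondegenerate and is not a column permutation of $A$. This contradicts Lemma~\ref{lem:rigid} for segment $m+1$.
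\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sources}]
For $k<N$, apply Lemma~\ref{lem:segment} with $m=0$ and $f(n,k,0)=k(n-1)$. For $k\ge N$, Theorem~\ref{thm:count} applies to every $m$.
\end{proof}

\section{Proof of the Explicit Bounds (Theorem 3)}\label{app:bounds}

When $m$ is small, an extra segment is a large cost. We first show that an extra observed variable can be used instead.

\begin{lemma}[Adding a variable]\label{lem:variable}
Let $k\ge n\ge3$ and $m\ge3$. If $f(n-1,k,m)=0$, then $(n,k,m)$ is identifiable.
\end{lemma}

\begin{proof}
The hypothesis implies $k(m+n-2)\le m\binom{n-1}2$. Hence $k<\binom{n-1}2$ and $k\le m(n-1)/2$, and so
\begin{equation}\label{eq:room}
k+m-1\le m(n-1).
\end{equation}
Take a generic model and a competitor. Split $A$ into its first $n-1$ rows $\bar A$ and its last row $\alpha^\T$, and split $B$ likewise into $\bar B$ and $\beta^\T$. Let $\K$ be the field of real numbers algebraic over $\Q(\bar A,D_1,\dots,D_m)$. By Lemma~\ref{lem:basic}(ii), the model $(\bar B,D'_1,\dots,D'_m)$ is generic and has coordinates in $\K$. The entries of $\alpha$ are algebraically independent over $\K$.

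Let $\bar\Sigma_u=I+\bar AD_u\bar A^\T$, let $\Delta_u$ be its diagonal part, and put $P_u=\Delta_u^{-1/2}\bar AD_u$. Define $\bar\Sigma'_u$ and $P'_u$ likewise for the competitor. The correlations of the last variable with the others agree:
\begin{equation}\label{eq:last}
\frac{P_u\alpha}{\sqrt{1+\alpha^\T D_u\alpha}}=\frac{P'_u\beta}{\sqrt{1+\beta^\T D'_u\beta}},\qquad u=1,\dots,m .
\end{equation}
Up to row scaling, the stacked matrix $P=(P_u)_u$ has columns $d_l\otimes\bar a_l$. It is injective by (S) and \eqref{eq:room}, and so is $P'=(P'_u)_u$.

\emph{Step 1: a linear system.}
We claim that, for $\gamma\in\C^k$ and scalars $\lambda_u$,
\begin{equation}\label{eq:system}
P_u\gamma=\lambda_uP_u\alpha\ \text{ for all }u
\quad\Longrightarrow\quad
\lambda_1=\dots=\lambda_m,\ \ \gamma=\lambda_1\alpha .
\end{equation}
Equivalently, the system $\bar AD_u(\gamma-\lambda_u\alpha)=0$ in the unknowns $(\gamma,\lambda)$ has rank $k+m-1$. It is enough to attain this rank for one choice of parameters. Take $\alpha=e_1+e_2$. When $\gamma_3=\dots=\gamma_k=0$, the equations force $\gamma_1=\gamma_2=\lambda_u$ for all $u$. So the columns of these $m+2$ unknowns have rank $m+1$. By (S) and \eqref{eq:room}, each of the other $k-2$ columns $d_l\otimes\bar a_l$ raises the rank by one.

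\emph{Step 2: linearization at the origin.}
Let $\phi(\alpha)$ stack the left sides of \eqref{eq:last}. The map $\phi$ is real analytic on $\R^k$. Put
\[
Z=\bigl\{(\nu_uP'_uy)_u:\ y\in\C^k,\ \nu_u^2(1+y^\T D'_uy)=1\text{ for all }u\bigr\}.
\]
This set is constructible, so its Euclidean closure $\bar Z$ is an algebraic set, defined over $\K$. Let $g$ be a polynomial over $\K$ that vanishes on $Z$. The zero set of $g\circ\phi$ is semialgebraic over $\K$ and contains $\alpha$, so it has nonempty interior. By analyticity it is all of $\R^k$. Hence $\phi(\R^k)\subset\bar Z$.

For $z=(\nu_uP'_uy)_u\in Z$, injectivity of $P'$ gives $\|y\|\le\mathrm{const}\cdot\|z\|(1+\|y\|)$. For small $z$ we thus have $\|y\|=O(\|z\|)$ and $\nu_u=\pm1+O(\|z\|^2)$. So every small $z\in\bar Z$ is within $O(\|z\|^3)$ of one of the subspaces
\[
\{(\sigma_uP'_uy)_u:y\in\C^k\},\qquad\sigma\in\{\pm1\}^m .
\]
Apply this to $z=\phi(tx)$ and let $t\to0$. It follows that $Px$ lies in one of these subspaces for every $x\in\R^k$. As there are finitely many subspaces, one of them serves for all $x$. Thus
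\begin{equation}\label{eq:G}
P_u=\sigma_uP'_uG,\qquad u=1,\dots,m,
\end{equation}
for some $k\times k$ matrix $G$. Since $P$ and $P'$ are injective, $G$ is invertible and has entries in $\K$.

\emph{Step 3: $G$ is a scaled permutation.}
By \eqref{eq:last} and \eqref{eq:G}, the vector $\gamma=G^{-1}\beta$ satisfies the premise of \eqref{eq:system} with $\lambda_u^2=(1+\beta^\T D'_u\beta)/(1+\alpha^\T D_u\alpha)$. So all $\lambda_u$ equal some $\lambda\ne0$, we have $\beta=\lambda G\alpha$, and
\[
\alpha^\T(D_u-G^\T D'_uG)\alpha=\lambda^{-2}-1\qquad\text{for all }u .
\]
Subtract the equation for $u=1$. Algebraic independence of $\alpha$ gives $D_u-D_1=G^\T(D'_u-D'_1)G$. Therefore
\[
(D_2-D_1)^{-1}(D_3-D_1)=G^{-1}(D'_2-D'_1)^{-1}(D'_3-D'_1)\,G .
\]
The left side is diagonal with distinct entries, and $G$ conjugates it to a diagonal matrix. So $G$ is a scaled permutation matrix. Reorder the sources of the competitor so that $G$ is diagonal.

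\emph{Step 4: the remaining scales.}
Fix $u$. Equality of correlations gives $\bar\Sigma'_u=\kappa R\bar\Sigma_uR$, with $\kappa>0$ and $R$ positive diagonal, $R_{11}=1$. Dividing entry $(i,l)$ of \eqref{eq:G} by entry $(1,l)$ gives $\bar B=R\bar A$. Hence
\[
R^{-2}-\kappa I=\bar A(\kappa D_u-D'_u)\bar A^\T .
\]
The matrices $\off(\bar a_l^2)$ are linearly independent, so $D'_u=\kappa D_u$ and both sides vanish. As $R_{11}=1$, we get $\kappa=1$ and $R=I$. Thus $\bar B=\bar A$, and $D'_u=D_u$ for all $u$.

Now $P'=P$, so \eqref{eq:last} and \eqref{eq:system} give $\beta=\lambda\alpha$ with $\lambda>0$ and $\lambda^2(1+\alpha^\T D_u\alpha)=1+\lambda^2\alpha^\T D_u\alpha$. Hence $\lambda=1$ and $B=A$.
\end{proof}

\paragraph{Computing $f$.}
The derivative at $\Sigma$ of the map from covariances to correlations has kernel $\{\Lambda\Sigma+\Sigma\Lambda:\Lambda\in\Dg\}$. Consider therefore the linear system
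\begin{equation}\label{eq:J}
\sum_ld_{ul}\,a_lv_l+\sum_lw_{ul}\,a_l^2+\Lambda_u\Sigma_u+\Sigma_u\Lambda_u=0,\qquad u=1,\dots,m,
\end{equation}
in the unknowns $v_l\in\C^n$, $w_{ul}\in\C$ and $\Lambda_u\in\Dg$. Column scaling gives a $k$-dimensional space of \emph{trivial} solutions: $v_l=t_la_l$, $w_{ul}=-t_ld_{ul}$, $\Lambda_u=0$. At a generic model the solution space has dimension $k+f(n,k,m)$.

The coefficients of \eqref{eq:J} are polynomials in the $a_l$ and $d_l$. The dimension of the solution space can only increase if we specialize these to complex values, or take a limit of such systems after rescaling the unknowns.

In particular, replace $d_l$ by $td_l$ and $v_l$ by $v_l/t$, and let $t\to0$. Then $\Sigma_u\to I$, and we obtain a system in $\C^m\otimes\Sy$:
\begin{equation}\label{eq:weak}
\sum_{l=1}^kd_l\otimes a_lv_l+\sum_{l=1}^kw_l\otimes a_l^2+\sum_{i=1}^n\lambda_i\otimes y_i^2=0 .
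\end{equation}
Here $w_l,\lambda_i\in\C^m$ are unknowns and $y_1,\dots,y_n$ is the standard basis. By a change of coordinates, any basis will do. Thus $f(n,k,m)=0$ as soon as \eqref{eq:weak} has only trivial solutions for one choice of the $a_l$, the $d_l$ and the basis $(y_i)$.

\begin{lemma}\label{lem:few}
If $m\ge2$ and $1\le k\le m(n-m)/2$, then $f(n,k,m)=0$.
\end{lemma}

\begin{proof}
Deleting sources creates no nontrivial solution of \eqref{eq:weak}, so we may take $k=\lfloor m(n-m)/2\rfloor$. Write $\C^n=V_0\oplus V_1\oplus\dots\oplus V_b$. Here $\dim V_0=m$ and the other summands are planes, except that $V_b$ is a line when $n-m$ is odd.

For $j\ge1$, let \emph{group $j$} consist of $\lfloor m\dim V_j/2\rfloor$ of the $a_l$ and $\dim V_j$ of the $y_i$, all general in $V_0\oplus V_j$. The other $m$ vectors $y_i$ are general in $V_0$, and the $d_l$ are general. Each step below verifies an open condition on this irreducible family, so the steps may use different specializations.

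\emph{Step 1: two different groups.}
Let $1\le i<j$, and let superscripts denote components in the summands. The part of \eqref{eq:weak} in $\C^m\otimes V_iV_j$ reads
\begin{equation}\label{eq:cross}
\sum_{l\in\text{group }i}d_l\otimes a_l^{(i)}\otimes v_l^{(j)}+\sum_{l\in\text{group }j}d_l\otimes v_l^{(i)}\otimes a_l^{(j)}=0 .
\end{equation}
We claim that all components of the $v_l$ appearing here vanish.

If $V_j$ is a line, the second sum ranges injectively over a subspace of dimension $2\lfloor m/2\rfloor\le m$ in a space of dimension $2m$. The first sum combines $m$ general rank-one tensors, so (S) gives the claim.

If both are planes, let $\omega=e^{2\pi\sqrt{-1}/m}$, let $X=\diag(1,\omega,\dots,\omega^{m-1})$, and let $Y$ be the cyclic shift matrix. Both are diagonalizable, and $XY-YX$ is a nonzero multiple of the invertible matrix $YX$. In group $i$, let the $d_l$ be an eigenbasis of $X$ with eigenvalues $x_l$, and let $a_l^{(i)}=(1,x_l)$. Treat group $j$ in the same way with $Y$. As $2\times2$ arrays with entries in $\C^m$, the two sums in \eqref{eq:cross} then range injectively over
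\[
\begin{pmatrix}z_0&z_1\\Xz_0&Xz_1\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}z'_0&Yz'_0\\z'_1&Yz'_1\end{pmatrix}.
\]
An array of both forms has $z_1=Yz_0$ and $XYz_0=YXz_0$, so it is zero. This proves the claim. Hence $v_l\in V_0\oplus V_j$ for every source $l$ in group $j$.

\emph{Step 2: one group.}
Let $V_j$ be a plane, $j\ge1$. Now only group $j$ contributes to the part of \eqref{eq:weak} in $\C^m\otimes(V_jV_j\oplus V_0V_j)$. Let its $d_l$ be the standard basis of $\C^m$. This part then splits into $m$ equations, each in a space of dimension $2m+3$. Each involves one subspace $a_l(V_0\oplus V_j)$, which has dimension $m+2$ even modulo $V_0V_0$, and $m+1$ further general squares. By (S) these are independent. So the unknowns of group $j$ take trivial values, and the group drops out of \eqref{eq:weak}.

\emph{Step 3: the remainder.}
If $n-m$ is even, only the independent squares of a basis of $V_0$ remain. Otherwise, $\lfloor m/2\rfloor$ general sources remain in the $(m+1)$-dimensional space $V_0\oplus V_b$, together with a basis of that space. After a change of coordinates, this basis is general too. Take the $d_l$ to be distinct standard basis vectors. Each of the $m$ equations involves at most one subspace $a_l(V_0\oplus V_b)$ and some general squares. Their dimensions add up to at most $2m+1+\lfloor m/2\rfloor\le\binom{m+2}2$, so (S) finishes the proof.
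\end{proof}

\begin{lemma}\label{lem:many}
If $n\ge2$ and $k+n-2\le K(n,m)$, then $f(n,k,m)=0$.
\end{lemma}

\begin{proof}
For pairs $\xi=(d,a)$ and $\xi_l=(d_l,a_l)$ in $\C^m\times\C^n$, put
\begin{align*}
Y_j&=\C^m\otimes\Dg+\sum_{l\le j}\bigl(d_l\otimes a_l\C^n+\C^m\otimes a_l^2\bigr),\\
R_j(\xi;\xi_1,\dots,\xi_j)&=\{v\in\C^n:\ d\otimes av\in Y_j+\C^m\otimes a^2\}.
\end{align*}
The space $R_j$ contains $a$. Let $r_j$ be its dimension for general arguments, so that $R_j$ is a rational map into a Grassmannian. The sequence $r_j$ is nondecreasing.

Suppose $r_j=r_{j+1}$. Then $R_{j+1}=R_j$ does not depend on $\xi_{j+1}$. It is symmetric in $\xi_1,\dots,\xi_{j+1}$, so it is a rational function $R(d,a)$ of $\xi$ alone. The construction gives $R(gd,Ma)=MR(d,a)$ for $g\in\mathrm{GL}_m$ and invertible scaled permutation matrices $M$. These act transitively on the pairs with $d\ne0$ and no zero entry in $a$, so $R$ is defined at all such pairs. In particular, $R(d,\mathbf 1)$ contains $\mathbf 1=(1,\dots,1)$ and is invariant under all permutations of the coordinates. The only such subspaces are $\C\mathbf 1$ and $\C^n$. Thus $r_j=r_{j+1}$ implies $r_j\in\{1,n\}$.

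Assume that $r_{k-1}\ge2$. Then $r_j=n$ for $j=k+n-3$. Fix general $\xi_1,\dots,\xi_j$. Letting $d$ vary, we get
\[
\C^m\otimes a\C^n\subset Y_j+\C^m\otimes a^2\qquad\text{for general }a .
\]
So the subspace on the right contains the derivatives, with respect to $a$, of its spanning vectors. It is therefore constant on a dense open set of vectors $a$. Their squares span $\Sy$, so the subspace is all of $\C^m\otimes\Sy$. Counting dimensions,
\[
mN\le j(m+n-1)+m<(k+n-2)(m+n-1),
\]
contrary to the hypothesis.

Hence $r_{k-1}=1$. By symmetry among the sources, for general parameters every solution of \eqref{eq:weak} has $v_l\in\C a_l$ for all $l$. Since $k\le N$, the $a_l^2$ are independent modulo $\Dg$, and the solution is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
(a) Either hypothesis forces $n\ge3$. By Lemma~\ref{lem:variable} it suffices to show that $f(n-1,k,m)=0$. Under the first hypothesis this is Lemma~\ref{lem:few}. Under the second it follows from Lemma~\ref{lem:many}, because
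\[
K(n-1,m)\ge\frac{m(N-n+1)}{m+n-1}\ge K(n,m)-n+1\ge k+n+1 .
\]

(b) Sufficiency follows from Lemmas~\ref{lem:few} and~\ref{lem:basic}(ii). For necessity, write
\[
K(n,m)=\frac{m(n-m)}2+\frac{m^2(m-1)}{2(n+m-1)} .
\]
For $n\ge m^3$ the last term is less than $1/2$. So every integer $k>m(n-m)/2$ exceeds $K(n,m)$, and Theorem~\ref{thm:count} applies.
\end{proof}

\section{Proof of the Threshold (Theorem 4)}\label{app:threshold}

Theorem~\ref{thm:bounds} will suffice unless $c=N-k$ is $O(n)$. In that range we divide the sources into small groups and give each group its own segments.

\begin{lemma}\label{lem:group}
Let $\C^n=H\oplus H'$ with $1\le g=\dim H<n$. Let $F\subset\Sy$ be a subspace on which the projection of $\Sy=HH\oplus HH'\oplus H'H'$ onto $H'H'$ is injective. Let $k'\ge g$ and $\tau\ge\min(g,2)$ be integers, and put
\[
c'=N+n-\dim F-k',\qquad h=c'-\binom g2 .
\]
Assume that $h\ge n-g$ and $\tau h\ge g(n-g)$. Then, for general $a_1,\dots,a_{k'}\in\C^n$ and $d_1,\dots,d_g\in\C^\tau$,
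\[
\sum_{l\le g}d_l\otimes a_lv_l\in\C^\tau\otimes\bigl(F+\spn(a_1^2,\dots,a_{k'}^2)\bigr)
\quad\Longrightarrow\quad v_l\in\C a_l\ \text{ for all }l\le g .
\]
\end{lemma}

\begin{proof}
Increasing $k'$ strengthens the conclusion, so we may assume $h\le g(n-g)$. Let $E=F+\spn(a_l^2)$, of codimension $c'$. The conclusion says that a linear map $(\C^n)^g\to\C^\tau\otimes\Sy/E$ has the largest possible rank, $g(n-1)$. This condition is open and invariant under $\mathrm{GL}_n$. We may therefore verify it after changing coordinates and passing to limits in the Grassmannian. Scaling $H$ by a factor tending to zero reduces us to the case $F\subset H'H'$.

Let $a_1,\dots,a_g$ be a basis of $H$. Choose vectors $y_\beta\in H'$, indexed by $\beta\in\mathbb Z/h\mathbb Z$, any $n-g$ of which form a basis. Let $I_1,\dots,I_g$ be consecutive cyclic intervals of length $n-g$ in $\mathbb Z/h\mathbb Z$. Every $\beta$ lies in at least one and at most $\tau$ of them. The products $a_ly_\beta$ with $\beta\in I_l$ form a basis of $HH'$. Put
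\[
E_0=H'H'+\spn(a_1^2,\dots,a_g^2)+\spn\{(a_l-a_{l'})y_\beta:\ \beta\in I_l\cap I_{l'}\}.
\]
A basis of $\Sy/E_0$ consists of the $\binom g2$ products $a_la_{l'}$ with $l<l'$, and the $h$ classes $[\beta]$, where $[\beta]$ is the common class of the $a_ly_\beta$ with $\beta\in I_l$. So $E_0$ has codimension $c'$.

The space $E_0$ is a limit of spaces $E$. To see this, use squares of vectors in $H'$ to extend $F$ to $H'H'$. Then, for each element $(a_l-a_{l'})y_\beta$ of a basis of the last summand, use the square $(y_\beta+t(a_l-a_{l'}))^2$. Modulo $H'H'$, this square divided by $2t$ tends to that element as $t\to0$.

Modulo $E_0$, the map $v\mapsto a_lv$ has kernel $\C a_l$. Its image is spanned by the $a_la_{l'}$ with $l'\ne l$ and the $[\beta]$ with $\beta\in I_l$. Each basis vector of $\Sy/E_0$ thus occurs for at most $\tau$ values of $l$, and the corresponding $d_l$ are linearly independent. So a relation forces $a_lv_l\in E_0$ for each $l$, that is, $v_l\in\C a_l$.
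\end{proof}

\begin{lemma}\label{lem:top}
Fix $\Gamma\ge2$. As $n\to\infty$, uniformly for $1\le c\le\Gamma n$, the triple $(n,k,m)$ is identifiable for some $m\le(1+o(1))kn/c$.
\end{lemma}

\begin{proof}
For $c=1$ this is Theorem~\ref{thm:sources}, so let $c\ge2$. When $c<n-1$, the limit \eqref{eq:weak} loses too much information. We therefore keep a few sources strong.

\emph{Step 1: the strong sources.}
Put $b=\lfloor(n-1)/c\rfloor$, which may be zero. Choose sets $S_1,\dots,S_b\subset\{1,\dots,n\}$ of size $c+1$ that contain $1$ and are otherwise disjoint. Let their indicator vectors $s_1,\dots,s_b$ be columns of $A$; these are the \emph{strong} sources. Let the other $k'=k-b$ columns be general. Write $U$ for the span of the squares of all $k$ columns. By (S), $U\cap\Dg=0$.

Fix $i\in\{1,\dots,b\}$. The space $\{s_i(\Lambda s_i):\Lambda\in\Dg\}$ has dimension $c+1$, and $\off$ is injective on it because $|S_i|\ge3$. Its sum with $\Dg$ and the other $b-1$ strong squares is direct, since the off-diagonal supports are disjoint. This sum has dimension $n+c+b$. By (S) it stays direct when the $k-b$ general squares are added. Hence
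\begin{equation}\label{eq:const}
s_i(\Lambda s_i)\in U+\Dg\quad\Longleftrightarrow\quad\Lambda\text{ is constant on }S_i,
\end{equation}
and in that case $s_i(\Lambda s_i)\in U$.

Put $s_0=0$. For $0\le i\le b$, let $T_i=\{\Lambda+s_i(\Lambda s_i):\Lambda\in\Dg\}$. This is the space of all $\Lambda\Sigma+\Sigma\Lambda$ for $\Sigma=I+s_i^2$. In particular $T_0=\Dg$. By \eqref{eq:const} and $U\cap\Dg=0$,
\begin{equation}\label{eq:direct}
\Lambda+s_i(\Lambda s_i)\in U\quad\Longrightarrow\quad\Lambda=0 .
\end{equation}
For the same reasons, a diagonal matrix in $U+T_i$, $i\ge1$, is constant on $S_i$. Therefore
\begin{equation}\label{eq:meet}
\bigcap_{i=0}^b(U+T_i)\subset U+F,\qquad
F=\spn(s_1^2,\dots,s_b^2)+\Bigl\{\Lambda\in\Dg\text{ constant on }\bigcup_iS_i\Bigr\}.
\end{equation}
Here $\dim F=n-b(c-1)$. In the notation of Lemma~\ref{lem:group} we get $c'=(b+1)c$, and so $n\le c'\le\Gamma n$.

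\emph{Step 2: the groups.}
If $c'<n+n^{2/3}$, take $g=\tau=1$. Otherwise take
\[
g=\lfloor n^{1/3}\rfloor,\qquad \tau=\left\lceil\frac{g(n-g)}{c'-\binom g2}\right\rceil .
\]
In both cases $\tau/g=(1+o(1))n/c'$, and the numerical hypotheses of Lemma~\ref{lem:group} hold for large $n$.

The injectivity hypothesis asks that $F$, viewed as a space of quadratic forms, restrict injectively to some subspace of dimension $n-g$. If $b=0$, then $F=\Dg$, whose basis restricts on a general such subspace to $n$ general squares. These are independent by (S). If $b\ge1$, then $b(c-1)\ge bc/2\ge(n-1)/4$, so $\dim F\le n-g$ for large $n$. The forms in $F$ are determined by their values at $\dim F$ suitable points, and any subspace containing these points works.

\emph{Step 3: the segments.}
Cover the $k'$ general sources by at most $\lceil k/g\rceil$ groups of size $g$, allowing overlaps. Give each group $\tau(b+1)$ segments, indexed by $(u,i)$ with $1\le u\le\tau$ and $0\le i\le b$. In segment $(u,i)$, source $l$ of the group has variance $td_{ul}$, with $d_l\in\C^\tau$ general. The strong source $s_i$ has variance $1$ if $i\ge1$, and all other variances are zero. The number of segments is
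\[
m_1\le\lceil k/g\rceil\,\tau(b+1)=(1+o(1))\,kn/c .
\]

In \eqref{eq:J}, impose $v_l=0$ for the strong sources. Replace the other $v_l$ by $v_l/t$ and let $t\to0$. In the limit, segment $(u,i)$ gives $\sum_ld_{ul}a_lv_l\in U+T_i$, where the sum is over the group. By \eqref{eq:meet} this sum lies in $U+F$ for every $u$. Lemma~\ref{lem:group} gives $v_l\in\C a_l$ for all sources. Then \eqref{eq:direct} and the independence of the squares show that the solution is trivial.

The restricted system thus has a solution space of dimension $k-b$. We imposed $bn$ linear conditions, so $k+f(n,k,m_1)\le k-b+bn$. By Lemma~\ref{lem:segment}, $m_1+b(n-1)+1$ segments give identifiability. Finally, $b(n-1)+1\le n^2/c+1=o(kn/c)$, because $k\sim n^2/2$ and $c\le\Gamma n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Assume $mc\ge(1+\varepsilon)k(n-1)$, which forces $c\ge1$. Put $\Gamma=2+4/\varepsilon$, so that $(1+\varepsilon)(1-2/\Gamma)=1+2/\Gamma$. We distinguish three cases.

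\emph{Case $k\le\Gamma n$.} Since $c<N$, we have $m\ge m_0:=\lceil2(1+\varepsilon)k/n\rceil$. The integer $m_0$ is at least $3$ and is bounded in terms of $\varepsilon$. For large $n$,
\[
\frac{m_0(n-m_0-1)}2\ge(1+\varepsilon)k\Bigl(1-\frac{m_0+1}n\Bigr)\ge k .
\]
Theorem~\ref{thm:bounds}(a) applies to the first $m_0$ segments.

\emph{Case $k>\Gamma n$ and $c>\Gamma n$.} Here $m\ge3$ as before, and
\[
m(c-2n)\ge(1-2/\Gamma)(1+\varepsilon)k(n-1)=(1+2/\Gamma)k(n-1)\ge(k+2n)(n-1).
\]
This is equivalent to $k+2n\le K(n,m)$, so Theorem~\ref{thm:bounds}(a) applies again.

\emph{Case $c\le\Gamma n$.} For large $n$, the number $m\ge(1+\varepsilon)k(n-1)/c$ exceeds the number of segments required in Lemma~\ref{lem:top}.
\end{proof}

\end{document}
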